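# A Sharp Query Threshold for Distribution-Free Testing of Boolean Halfspaces in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distribution-free tester has two resources: random samples from an unknown distribution, and black-box queries. Without queries, testing linear threshold functions over $\{0,1\}^n$ takes $\Theta(n)$ samples. We determine how many queries are needed to do better when the queries are made in $r$ adaptive rounds. Fix $r$, a distance parameter $\varepsilon\le 1/4$, and a small $\eta>0$. We prove that a tester with $2^{(1-\eta)n/r}$ queries still needs $\Omega(n)$ samples, whereas with $2^{(1+\eta)n/r}$ queries a number of samples *independent of $n$* suffices. More generally, whenever the sample budget $s$ satisfies $r^2\log(2r)\ll s\ll n$, the optimal number of queries is $2^{(1\pm o(1))n/r}$. The tester is not computationally efficient. We also show that no such tester exists for intersections of two halfspaces: with $o(n)$ samples, even a fully adaptive tester needs $2^{n-o(n)}$ queries.

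**ACM Classification:** F.2.2, G.3

**AMS Classification:** 68Q32, 68W20

**Key words and phrases:** property testing, distribution-free testing, linear threshold function, adaptivity, Chow parameters

## 1 Introduction

A property tester inspects part of an unknown function and decides whether the function belongs to a given class or is far from all of its members. How hard this is depends heavily on how "far" is measured. Linear threshold functions, or *halfspaces*, are a basic example. Under the uniform distribution on $\{0,1\}^n$ they can be tested with a number of queries that does not depend on $n$ [14]. Under an arbitrary distribution the picture is very different.

**Distribution-free testing of halfspaces** In the model of Goldreich, Goldwasser and Ron [12], distance is measured under an unknown distribution $\mathcal D$. The tester may draw labeled samples from $\mathcal D$ and may query the function anywhere. A proper learning algorithm yields a tester, so $O(n/\varepsilon)$ samples suffice for halfspaces [3, 12].

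Glasner and Servedio [11] showed that $\Omega((n/\log n)^{1/5})$ oracle calls are necessary, and asked whether one can improve on the testers that come from standard learning algorithms. Chen and Xie [8] raised the lower bound to $\tilde\Omega(n^{1/3})$. For testers that use samples alone, Blais, Ferreira Pinto and Harms [2] proved a nearly linear bound, and Chen, Ferreira Pinto, Harms, Patel and Servedio [6] recently obtained the tight bound $\Theta(n/\varepsilon)$.

Chen and Patel [7] proved that $\tilde\Omega(n)$ oracle calls are needed even with queries. They did so through a tradeoff between the two resources: a tester with $s$ samples, where $n^{0.99}\le s\le O(n/\log^3 n)$, must make $\exp(\tilde\Omega(\sqrt{n/s}))$ queries.

These results leave open whether queries can substitute for samples at all, short of reading essentially the whole truth table. Samples are the tester's only source of information about $\mathcal D$, so this amounts to asking how much a tester must know about the distribution. We are not aware of any earlier tester that uses $o(n)$ samples and $2^{0.99n}$ queries.

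**This work** We show that queries can replace almost all of the samples, and we find the exact exponent of the cost for a bounded number of rounds. Our first main result is an algorithm.

**Theorem 1.1.** *For all $n,r\ge1$ and $\varepsilon,\eta\in(0,1/2]$, there is an $r$-round distribution-free $\varepsilon$-tester for halfspaces over $\{0,1\}^n$ that uses*
$$O\!\left(\frac{r^2}{\eta^2\varepsilon}\,\log\frac r\eta\,\log\frac1{\eta\varepsilon}\right)\ \text{samples}\qquad\text{and}\qquad O\!\left(rn^2\,2^{(1+\eta)n/r}\right)\ \text{queries.}$$
*The implied constants are absolute.*

The tester works by properly learning the function. Thus, with this many queries, halfspaces are also PAC learnable from a number of examples that does not depend on their VC dimension. We make no claim about running time.

Our second main result shows that the exponent $n/r$ cannot be improved.

**Theorem 1.2.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1/4$. If an $r$-round distribution-free $\varepsilon$-tester for halfspaces over $\{0,1\}^n$ uses $s$ samples and $q\ge1$ queries, then*
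$$r\log(101q)\ \ge\ n-c(\varepsilon s+\sqrt n).$$

Together the two theorems give a sharp threshold.

**Corollary 1.3.** *Fix $\varepsilon\in(0,1/4]$, and consider $r$-round distribution-free $\varepsilon$-testers for halfspaces over $\{0,1\}^n$ as $n\to\infty$.*

1. *Fix $r$ and $\eta\in(0,1/2]$. The optimal number of samples is $\Theta(n)$ if $2^{(1-\eta)n/r}$ queries are allowed, and is $O(1)$ if $2^{(1+\eta)n/r}$ queries are allowed.*
2. *Let $r=r(n)$ and $s=s(n)$ satisfy $r^2\log(2r)=o(s)$ and $s=o(n)$. With $s$ samples, the optimal number of queries is $2^{(1\pm o(1))n/r}$.*

*Proof.* The lower bounds follow from Theorem 1.2, and $O(n)$ samples always suffice. For the remaining upper bound in part 1, apply Theorem 1.1 with $\eta/2$. For part 2, let $\eta$ tend to $0$ slowly enough that the sample bound is at most $s$. In both cases $rn^2=2^{o(n/r)}$. □

So every additional round matters. For fixed $r$ and a budget of $2^{n/(r+1/2)}$ queries, $r$ rounds require $\Omega(n)$ samples while $r+1$ rounds require only $O(1)$. (Canonne and Gur [5] proved a round hierarchy for other properties in the standard testing model.)

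Theorem 1.1 also gives an upper bound for the tradeoff of [7], in which rounds are unrestricted. For fixed $\varepsilon$ and $\sqrt n\le t\le n$, it shows that $2^t$ queries and $O((n/t)^2\log(2n/t))$ samples suffice. Theorem 1.2 is incomparable with the lower bound of [7]: it is far stronger for few rounds, but theirs holds for any number of rounds.

Finally, Theorem 1.1 is not a general fact about classes of VC dimension $O(n)$. It fails as soon as a second halfspace is allowed.

**Theorem 1.4.** *Let $c$ be as in Theorem 1.2 and let $0<\varepsilon\le1/4$. If a distribution-free $\varepsilon$-tester for intersections of two halfspaces over $\{0,1\}^n$ uses $s$ samples and $q\ge1$ queries, in any number of rounds, then $\log(101q)\ge n-c(\varepsilon s+\sqrt n)$.*

**Our approach** The tester maintains its own distribution $\nu$ on the cube. About $2^{n/r}$ queries drawn from $\nu$ determine the target up to a set of $\nu$-measure about $2^{-n/r}$. The difficulty is that $\mathcal D$ may live entirely on this set.

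The key step is a container lemma (Lemma 3.2). From a number of samples independent of $n$, it builds one set of small $\nu$-measure that nearly contains, as measured by $\mathcal D$, *every* possible error region. The tester then multiplies the weight of this set by about $2^{n/r}$ and repeats.

The container lemma combines Chow's theorem [9], a symmetrization argument in the style of Vapnik and Chervonenkis [15], and a counting step like the inference-dimension argument of Kane, Lovett, Moran and Zhang [13]. Containers for halfspaces, of a different kind, appear in [4]. The reweighting follows Clarkson [10], with a large multiplier as in [1].

For the lower bound we use two distributions **YES** and **NO** and simulate the tester's queries, following the plan of [11]. We start from the construction of [6], in which an example consists of a vector $x$ followed by an approximation to $w\cdot x$. To withstand queries, we make $x$ sparse and build $w$ from $r$ independent scales, so that each round uncovers only one scale.

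**Organization** Section 2 contains preliminaries. Section 3 presents the tester and proves Theorem 1.1. Section 4 proves Theorems 1.2 and 1.4.

## 2 Preliminaries

**Definition 2.1.** For $f,g:\{0,1\}^n\to\{0,1\}$, write $f\triangle g=\{x:f(x)\ne g(x)\}$. The function $f$ is *$\varepsilon$-far* from a class $C$ under $\mathcal D$ if $\mathcal D(f\triangle g)\ge\varepsilon$ for all $g\in C$.

**Definition 2.2.** An *$r$-round distribution-free $\varepsilon$-tester* for $C$ with $s$ samples and $q$ queries is a randomized algorithm of the following form. It receives $s$ independent pairs $(x,f(x))$ with $x\sim\mathcal D$. It then submits $r$ batches of queries to $f$, with at most $q$ queries in total. Each batch may depend on the samples and on the answers to earlier batches. For every $f$ and $\mathcal D$:

- if $f\in C$, it accepts with probability at least $2/3$;
- if $f$ is $\varepsilon$-far from $C$ under $\mathcal D$, it accepts with probability at most $1/3$.

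Drawing all samples at the start loses no generality, since the tester can set them aside for later use.

**Notation and terminology** Logarithms are to base 2. We use two elementary facts about Gaussians. First, a Gaussian with standard deviation $\sigma$ lands in a given interval of length $2a$ with probability at most $a/\sigma$. Second, the total variation distance between $N(0,\sigma^2I)$ and its translate by a vector $u$ is at most $\|u\|/\sigma$.

**The class we consider** A *halfspace* is a function on $\{0,1\}^n$ that equals 1 exactly when $w\cdot x\ge\theta$, for some real $w$ and $\theta$. We write LTF for the class of halfspaces.

**Fact 2.3** ([3, 12]; see also [6]). *LTF has a proper PAC learner with any constant confidence, and a distribution-free $\varepsilon$-tester, that use $O(n/\varepsilon)$ samples and no queries.*

**Lemma 2.4** (Chow [9]). *Let $y_1,\dots,y_N\in\{0,1\}^n$, with repetitions allowed. If $h,h'\in\mathrm{LTF}$ satisfy*
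$$\sum_i h(y_i)\,(y_i,1)=\sum_i h'(y_i)\,(y_i,1)\quad\text{in }\mathbb Z^{n+1},$$
*then $h(y_i)=h'(y_i)$ for all $i$.*

*Proof.* Represent $h$ by $(w,\theta)$ with $w\cdot x\neq\theta$ on the whole cube. The hypothesis gives $\sum_i(h(y_i)-h'(y_i))(w\cdot y_i-\theta)=0$. Every term is nonnegative, and a term is positive whenever $h(y_i)\ne h'(y_i)$. □

Applying the lemma to the entire cube shows that $|\mathrm{LTF}|\le(2^n+1)^{n+1}\le2^{(n+1)^2}$.

## 3 The tester for linear threshold functions

### 3.1 Thin sets and their containers

Throughout this subsection we fix a distribution $\nu$ with full support on $\{0,1\}^n$, a Boolean function $g$, and positive integers $k$ and $L$. Put
$$\delta=\frac1{2kL},\qquad K=\frac{L}{\big(2(2k+1)^{n+1}\big)^{1/k}}.\tag{3.1}$$
Call a set $E$ *thin* (for $\nu$ and $g$) if $E=h\triangle g$ for some $h\in\mathrm{LTF}$ and $\nu(E)\le\delta$. Let $\mathcal T$ be the set of $k$-tuples of points whose entries all lie in a common thin set.

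A union bound over all halfspaces would bound $\nu^k(\mathcal T)$ at a cost of $2^{(n+1)^2}$, which is useless for $k\ll n$. The next lemma lowers the cost to roughly $k^{O(n)}$.

**Lemma 3.1.** $\nu^k(\mathcal T)\le K^{-k}$.

*Proof.* Fill a $k\times L$ array with independent draws $y_{ij}$ from $\nu$. Independently, mark one uniformly random cell in each row. Let $\mathcal E$ be the event that some halfspace disagrees with $g$ on exactly the marked cells.

First fix the array. If $h\in\mathrm{LTF}$ disagrees with $g$ on exactly $k$ cells, then
$$\sum_{i,j}\big(h(y_{ij})-g(y_{ij})\big)(y_{ij},1)\in\{-k,\dots,k\}^{n+1}.$$
By Lemma 2.4, this vector determines which cells they are. So at most $(2k+1)^{n+1}$ of the $L^k$ markings cause $\mathcal E$, and $\Pr[\mathcal E]\le(2k+1)^{n+1}L^{-k}$.

Now instead fix the marking and the entries of the marked cells. These entries form a tuple in $\mathcal T$ with probability $\nu^k(\mathcal T)$. When they do, choose a thin set containing them. All unmarked entries avoid this set with probability at least $1-kL\delta=1/2$, and then $\mathcal E$ occurs. Hence $\Pr[\mathcal E]\ge\nu^k(\mathcal T)/2$. Comparing the two bounds proves the lemma. □

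**Lemma 3.2** (Containers from samples). *Let $\alpha\in(0,1)$. There is a procedure that is given $\nu,g,k,L$ and $O((k/\alpha)\log(2/\alpha))$ unlabeled samples from an arbitrary distribution $\mathcal D$, and outputs a set $U\subseteq\{0,1\}^n$ such that:*

1. *$\nu(U)\le(14/\alpha)^{k+1}/K$ always holds;*
2. *$\mathbb E\big[\max_{E\text{ thin}}\mathcal D(E\setminus U)\big]\le\alpha$, where an empty maximum is $0$.*

*Proof.* For a sequence $z$ of $j\le k$ points, let $p(z)$ be the probability that appending $k-j$ independent draws from $\nu$ produces a tuple in $\mathcal T$. For $j<k$ we have $p(z)=\mathbb E_{x\sim\nu}\,p(z,x)$. For such $z$ define
$$G(z)=\{x: p(z,x)\ge K\,p(z)\}$$
if $p(z)>0$, and $G(z)=\emptyset$ otherwise. Markov's inequality gives $\nu(G(z))\le1/K$. For any sequence $S$ of points, let $\mathrm{cl}(S)$ be the union of $G(z)$ over all subsequences $z$ of $S$ of length less than $k$.

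The procedure draws $N=\lceil\log(2/\alpha)\rceil$ independent sequences $S_1,\dots,S_N$, each consisting of $M=\lceil4k/\alpha\rceil$ samples. It outputs $U=\bigcup_i\mathrm{cl}(S_i)$. This is a union of at most $N(eM/k)^k\le(14/\alpha)^{k+1}$ sets $G(z)$, which proves part 1.

For part 2, we first observe that
$$\text{every }(z_1,\dots,z_k)\in\mathcal T\text{ has an index }j\text{ with }z_j\in G(z_1,\dots,z_{j-1}).\tag{3.2}$$
Indeed, $p$ is positive on every prefix of the tuple, because $\nu$ has full support. The $k$ ratios $p(z_1,\dots,z_j)/p(z_1,\dots,z_{j-1})$ have product $1/\nu^k(\mathcal T)$, which is at least $K^k$ by Lemma 3.1. So one of them is at least $K$.

Fix a thin set $E$, and let $x_1,\dots,x_{M+1}$ be independent draws from $\mathcal D$. Call an index $j$ *new* if $x_j\in E\setminus\mathrm{cl}(x_1,\dots,x_{j-1})$. There are fewer than $k$ new indices, since the points at $k$ new indices would form a tuple in $\mathcal T$ that violates (3.2). The probability that $j$ is new equals $\mathbb E\,\mathcal D(E\setminus\mathrm{cl}(x_1,\dots,x_{j-1}))$, which is nonincreasing in $j$. Therefore
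$$\mathbb E\,\mathcal D\big(E\setminus\mathrm{cl}(S_1)\big)\le\frac k{M+1}\le\frac\alpha4.\tag{3.3}$$

It remains to handle all thin sets at once. Define the non-random set
$$Z=\{x:\Pr[x\notin\mathrm{cl}(S_1)]>1/2\}.$$
By (3.3), every thin $E$ has $\mathcal D(E\cap Z)\le\alpha/2$. Consequently
$$\max_{E\text{ thin}}\mathcal D(E\setminus U)\le\alpha/2+\mathcal D\big(\{0,1\}^n\setminus(Z\cup U)\big).$$
A point outside $Z$ is missed by $U$ with probability at most $2^{-N}\le\alpha/2$. Taking expectations proves part 2. □

### 3.2 The algorithm

Set
$$\alpha=\frac{\eta\varepsilon}{240},\qquad B=2^{(1+\eta/2)(n/r+1)}.$$
Let $k$ be the least positive integer with $\log(2k+1)/k\le\eta/(12r)$, so that $k=O((r/\eta)\log(r/\eta))$. We may assume that
$$(k+1)\log(14/\alpha)+\log(4k)\le\frac{\eta n}{4r}.\tag{3.4}$$
If (3.4) fails, then $n=O((rk/\eta)\log(1/\alpha))$, and the tester of Fact 2.3 already meets the bounds of Theorem 1.1. Note that (3.4) implies $r\le n$.

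Let
$$L=\Big\lceil B\,(14/\alpha)^{k+1}\big(2(2k+1)^{n+1}\big)^{1/k}\Big\rceil,$$
and define $\delta$ and $K$ by (3.1). Then $\delta\le1/B$, and the set produced by Lemma 3.2 satisfies $\nu(U)\le1/B$.

The tester starts with the uniform distribution $\nu_1$. For $\ell=1,\dots,r$ it does the following.

1. In one batch, query $f$ at $\lceil(2(n+1)^2+\ln(20r))/\delta\rceil$ independent draws from $\nu_\ell$.
2. Choose a halfspace $g_\ell$ that agrees with all query answers received so far. Reject if there is none.
3. If $\ell<r$, apply Lemma 3.2 to $\nu_\ell$ and $g_\ell$, with previously unused samples, to obtain $U_\ell$. Form $\nu_{\ell+1}$ by multiplying the weight of every point of $U_\ell$ by $B$ and renormalizing.

Finally, the tester compares $g_r$ with $f$ on $O(1/\varepsilon)$ unused samples. It accepts if they disagree on at most an $\varepsilon/2$ fraction of them.

### 3.3 The final hypothesis is accurate

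**Lemma 3.3.** *If $f\in\mathrm{LTF}$, then $\mathcal D(f\triangle g_r)\le\varepsilon/4$ with probability at least $0.85$.*

*Proof.* Step 2 never rejects. Call round $\ell$ *good* if every two halfspaces $h,h'$ that agree on its queries satisfy $\nu_\ell(h\triangle h')\le\delta$. By a union bound over at most $2^{2(n+1)^2}$ pairs, each round fails to be good with probability at most $1/(20r)$.

For $\ell<r$, let $\Delta_\ell$ be the maximum of $\mathcal D(E\setminus U_\ell)$ over sets $E$ that are thin for $\nu_\ell$ and $g_\ell$. The samples used to build $U_\ell$ are independent of $\nu_\ell$ and $g_\ell$, so $\mathbb E\,\Delta_\ell\le\alpha$ by Lemma 3.2. By Markov's inequality, with probability at least $0.85$ all rounds are good and $\sum_{\ell<r}\Delta_\ell\le10r\alpha$. Assume that both hold, and let $F=f\triangle g_r$.

We first show that each container holds nearly all of $F$. Both $f$ and $g_r$ agree with $g_\ell$ on the queries of round $\ell$. So $f\triangle g_\ell$ and $g_r\triangle g_\ell$ are thin for $\nu_\ell$ and $g_\ell$. Their union contains $F$, and hence
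$$\mathcal D(F\setminus U_\ell)\le2\Delta_\ell\qquad(\ell<r).\tag{3.5}$$
Here it matters that Lemma 3.2 controls all thin sets simultaneously, because $g_r$ depends on $U_\ell$.

Next we show that each point of $F$ is missed by many containers. Fix $x\in F$, and let $a$ be the number of indices $\ell<r$ with $x\in U_\ell$. Each renormalization divides by at most $1+B\,\nu_\ell(U_\ell)\le2$. Since round $r$ is good,
$$2^{-n-r}B^{a}\le\nu_r(x)\le\nu_r(F)\le\delta\le1/B.$$
Thus $a+1\le(n+r)/\log B=r/(1+\eta/2)$. The number of indices $\ell<r$ with $x\notin U_\ell$ is therefore
$$r-1-a\ \ge\ r-\frac r{1+\eta/2}\ \ge\ \frac{\eta r}3.$$

Summing over $x\in F$ with weights $\mathcal D(x)$ and using (3.5), we get
$$\frac{\eta r}3\,\mathcal D(F)\le\sum_{\ell<r}\mathcal D(F\setminus U_\ell)\le20r\alpha.$$
Hence $\mathcal D(F)\le60\alpha/\eta=\varepsilon/4$. □

### 3.4 Putting the pieces together

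*Proof of Theorem 1.1.* By a Chernoff bound, the final comparison distinguishes error at most $\varepsilon/4$ from error at least $\varepsilon$ with probability at least $0.9$. So by Lemma 3.3, a halfspace is accepted with probability at least $0.75$. If $f$ is $\varepsilon$-far from LTF, then either Step 2 rejects or the halfspace $g_r$ has error at least $\varepsilon$. In this case the tester accepts with probability at most $0.1$.

The number of samples is $O((rk/\alpha)\log(1/\alpha))$, which is the claimed bound. To count queries, note that the choice of $k$ gives
$$\frac{1+(n+1)\log(2k+1)}k\le\frac{3n\log(2k+1)}k\le\frac{\eta n}{4r}.$$
Together with (3.4), this yields
$$\log(1/\delta)=\log(2kL)\le\log B+\frac{\eta n}{2r}\le(1+\eta)\frac nr+2.$$
The tester makes $O(rn^2/\delta)$ queries in $r$ rounds, and the theorem follows. □

## 4 The lower bounds

The notation of this section is independent of that of Section 3. Suppose that $T$ is a tester with parameters $\varepsilon,s,q,r$ as in Theorem 1.2. Set
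$$m=\lceil400\varepsilon s+\sqrt n\,\rceil,\qquad k=300m,\qquad d=8k,\qquad Q=101q.$$
We will derive a contradiction from the assumption
$$n\ge r\log Q+2500m.\tag{4.1}$$
This proves Theorem 1.2 for a suitable $c$.

### 4.1 The two distributions

Write an input as $(x,b)$. Here $x\in\{0,1\}^d$ consists of eight blocks $x^{(1)},\dots,x^{(8)}$ of length $k$. The remaining $p=n-d$ bits $y_1,\dots,y_p$ encode the integer $b=\sum_i2^{i-1}y_i-2^{p-1}$.

Call $x$ a *column* if each block contains exactly one 1, and let $X$ be the set of all $k^8$ columns. With $|\cdot|$ denoting Hamming weight, the integer-valued affine function
$$\varphi(x)=\sum_{j=1}^8(k+1)^{j-1}\big(|x^{(j)}|-1\big)$$
vanishes exactly on $X$.

A map $\theta:X\to\mathbb R$ defines a function $f_\theta$ and a distribution $\mathcal D_\theta$ as follows.

- $f_\theta(x,b)$ is 1 if $\varphi(x)>0$, and is 0 if $\varphi(x)<0$. For a column $x$, it is 1 exactly when $\theta(x)\ge b$.
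- $\mathcal D_\theta$ outputs $0^n$ with probability $1-4\varepsilon$. Otherwise it picks a uniform column $x$ and a uniform $b\in\{\lfloor\theta(x)\rfloor,\lfloor\theta(x)\rfloor+1\}$.

For $1\le\ell\le r+1$, let $\tau_\ell=100^mQ^{r+1-\ell}$. Draw independent vectors $\gamma_1,\dots,\gamma_r\sim N(0,I_d)$, and put
$$w=\sum_{\ell=1}^r\tau_\ell\gamma_\ell.$$
Then $w\sim N(0,\sigma^2I_d)$, where $\tau_1^2\le\sigma^2\le2\tau_1^2$.

**The YES distribution.** Take $\theta(x)=w\cdot x$.

**The NO distribution.** Take $\theta(x)=w\cdot x+\xi(x)$, where the values $\xi(x)$ are independent and uniform in $\{0,1,2\}$.

To treat both cases together, we set $\xi\equiv0$ in the yes-case.

Call $w$ *bounded* if $|w\cdot x|\le2^{p-1}-4$ for every column $x$. In this case $\mathcal D_\theta$ is a well-defined distribution on the cube. By Markov's inequality, $\|w\|\le10\sigma\sqrt d$ with probability at least $0.99$, and then $|w\cdot x|\le40\tau_1\sqrt d$ for every column. Assumption (4.1) gives $2^{p-1}\ge64d\tau_1$. So $w$ is bounded with probability at least $0.99$.

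In the yes-case $f_\theta$ is a halfspace: it is the indicator of $M\varphi(x)+w\cdot x-b\ge0$ for any sufficiently large $M$. The no-case is covered by the next lemma.

**Lemma 4.1.** *Fix a bounded $w$ and a class $C$ of at most $2^{2(n+1)^2}$ functions. In the no-case, $f_\theta$ is $\varepsilon$-far from $C$ under $\mathcal D_\theta$ with probability at least $0.99$ over $\xi$.*

*Proof.* Fix $h\in C$ and a column $x$. For $0\le j\le3$, let $h_j=h(x,\lfloor w\cdot x\rfloor+j)$. The fraction of the two support points in column $x$ on which $h$ errs is $(1-h_{\xi(x)}+h_{\xi(x)+1})/2$. Its expectation is
$$\frac12+\frac{h_3-h_0}6\ \ge\ \frac13.$$
These fractions are independent across columns. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-k^8/72}$. Since $k^8\ge300^8n^4$, a union bound over $C$ has total failure probability below $0.01$. Outside this event, every $h\in C$ has error at least $4\varepsilon\cdot\frac14=\varepsilon$. □

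### 4.2 The idea

We give the tester extra information. In the *column game*, a player receives $m$ independent uniform columns $x_1,\dots,x_m$, together with the exact values $v_i=\theta(x_i)$. It then asks at most $q$ questions of the form "is $\theta(x)\ge b$?", with $x\in X$ and $b\in\mathbb Z$, in $r$ rounds.

To detect $\xi$, the player needs accurate values of $\theta$ on a linearly dependent set of columns. The sampled columns are typically independent, and no other column lies in their span. On any other column, one round of questions narrows the possible range of $\theta(x)$ by a factor of about $Q$. After $r$ rounds, the remaining uncertainty is still much larger than $\xi$.

### 4.3 Proof of Theorem 1.2

#### 4.3.1 Most sequences of columns are generic

Call $x_1,\dots,x_m$ *generic* if for every $J\subseteq\{1,\dots,m\}$ with $|J|\ge2$, more than eight coordinates equal 1 in exactly one of the columns $x_i$, $i\in J$.

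**Lemma 4.2.** *The sampled sequence is generic with probability at least $0.99$.*

*Proof.* Fix $J$ of size $j\ge2$, and reveal the $8j$ ones of its columns one at a time. Each repeats an earlier coordinate with conditional probability at most $j/k$. If there are fewer than $2j$ repeats, then at least $8j-2(2j-1)\ge10$ coordinates are covered exactly once. So the failure probability is at most
$$\sum_{j=2}^m\Big(\frac{em}j\Big)^j2^{8j}\Big(\frac jk\Big)^{2j}\le\sum_{j\ge2}\Big(\frac{700m^2}{k^2}\Big)^j<0.01.\qquad\square$$

Fix a generic sequence, and let $A$ be the $m\times d$ matrix with rows $x_i$. Let $A^+$ be its pseudoinverse, and write $u^\perp=u-A^+Au$ for the component of $u$ orthogonal to the rows. Put $\bar\xi=(\xi(x_1),\dots,\xi(x_m))$, so that $v=Aw+\bar\xi$.

**Lemma 4.3.** *The rows of $A$ are linearly independent, and $\|A^+\bar\xi\|\le2m3^m$. Every unsampled column $x$ satisfies $\|x^\perp\|\ge3^{-m}$ and*
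$$\theta(x)=(A^+v)\cdot x+\sum_{\ell=1}^r\tau_\ell\,\gamma_\ell\cdot x^\perp+e(x),\tag{4.2}$$
*where $e(x)$ is determined by $A$, $\xi$ and $x$, and $|e(x)|\le\tau_{r+1}\|x^\perp\|$.*

*Proof.* Let $x$ be an unsampled column, and consider a nontrivial linear combination of $x_1,\dots,x_m,x$. If it involves at least two of the $x_i$, then genericity gives a coordinate that is covered by exactly one of them and not by $x$. The combination is nonzero in that coordinate. Otherwise it involves at most two distinct columns, and is again nonzero. So these $m+1$ vectors are linearly independent.

Any subfamily of them has a Gram determinant that is a positive integer. By Hadamard's inequality, this determinant is at most $8^m$ if the subfamily has at most $m$ members. The squared distance from one vector to the span of some of the others is a ratio of two Gram determinants. So each such distance is at least $8^{-m/2}\ge3^{-m}$.

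In particular, $\|x^\perp\|\ge3^{-m}$. The vectors $A^+e_1,\dots,A^+e_m$ form the basis of the row space dual to $x_1,\dots,x_m$. Their norms are reciprocals of such distances, so each is at most $3^m$. This gives $\|A^+\bar\xi\|\le2m3^m$.

Finally, $w=w^\perp+A^+(v-\bar\xi)$. This gives (4.2) with $e(x)=\xi(x)-(A^+\bar\xi)\cdot x$, and
$$|e(x)|\le2+2\sqrt8\,m3^m\le8m9^m\|x^\perp\|\le100^m\|x^\perp\|.\qquad\square$$

#### 4.3.2 Each round uncovers one scale

Define a *simulated* run of the column game as follows. A question about a sampled column $x_i$ is answered using $v_i$. A question about an unsampled column $x$, asked in round $\ell$, is answered as though $\theta(x)$ were
$$\theta_\ell(x)=(A^+v)\cdot x+\sum_{j\le\ell}\tau_j\,\gamma_j\cdot x^\perp.$$

**Lemma 4.4.** *In both the yes-case and the no-case, the simulated run coincides with the real run with probability at least $0.99$.*

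*Proof.* It suffices to show that all answers in the simulated run are correct with this probability. Consider round $\ell$ of that run. Condition on the player's coins, on $\xi$, on $v$, and on $\gamma_1^\perp,\dots,\gamma_{\ell-1}^\perp$. These determine the questions of round $\ell$. Orthogonal components of a standard Gaussian are independent, so $\gamma_\ell^\perp,\dots,\gamma_r^\perp$ remain independent and keep their original distribution.

Let $(x,b)$ be a question of round $\ell$ about an unsampled column, and let $R=\theta(x)-\theta_\ell(x)$. By Lemma 4.3, $R$ is independent of $\gamma_\ell^\perp$, and
$$\mathbb E|R|\le\|x^\perp\|\sum_{j=\ell+1}^{r+1}\tau_j\le\frac{\tau_\ell\|x^\perp\|}{Q-1}.$$
The answer can be wrong only if $|\theta_\ell(x)-b|\le|R|$. Since $\theta_\ell(x)$ is Gaussian with standard deviation $\tau_\ell\|x^\perp\|$ and is independent of $R$, this has probability at most $1/(Q-1)\le1/(100q)$. A union bound over the at most $q$ questions completes the proof. □

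**Corollary 4.5.** *For any player in the column game, the acceptance probabilities under* **YES** *and* **NO** *differ by at most $0.04$.*

*Proof.* The sampled columns have the same distribution in both cases, and non-generic sequences contribute at most $0.01$. Fix a generic sequence.

In both cases the simulated run is the same function of $v$, the player's coins, and $\gamma_1^\perp,\dots,\gamma_r^\perp$. These are independent, and only the distribution of $v$ differs between the cases. We have $v=Aw$ in the yes-case and $v=A(w+A^+\bar\xi)$ in the no-case. For each fixed $\xi$, the total variation distance between these is at most $2m3^m/\sigma\le0.01$. Applying Lemma 4.4 in each case adds another $0.02$. □

#### 4.3.3 Putting the pieces together

A player can run $T$ as follows. To supply a sample, it outputs $0^n$ with label 0 with probability $1-4\varepsilon$. Otherwise it takes the next unused pair $(x_i,v_i)$ and outputs, with equal probability, either $(x_i,\lfloor v_i\rfloor)$ with label 1 or $(x_i,\lfloor v_i\rfloor+1)$ with label 0. It rejects if it runs out of columns or if the integer does not fit in $p$ bits. It answers queries with $\varphi(x)\neq0$ itself, and passes on the other queries as questions.

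The player runs out of columns with probability at most $4\varepsilon s/m\le0.01$. Apart from this event, it reproduces a run of $T$ on $(f_\theta,\mathcal D_\theta)$ whenever $w$ is bounded. So it accepts with probability at least $2/3-0.02$ under **YES**. By Lemma 4.1, it accepts with probability at most $1/3+0.02$ under **NO**. This contradicts Corollary 4.5, and Theorem 1.2 is proved. □

### 4.4 Proof of Theorem 1.4

Suppose that $T$ is a fully adaptive tester for intersections of two halfspaces, and that $n\ge\log Q+2500m$. Use the construction of Section 4.1 with a single scale, that is, with $r=1$. Replace $f_\theta$ by the function $f'_\theta$ that equals 1 exactly when $x\in X$ and $b=\lfloor\theta(x)\rfloor$.

In the yes-case, $f'_\theta$ is the indicator of
$$0\le M\varphi(x)+w\cdot x-b<1$$
for large $M$. On the cube, this is an intersection of two halfspaces. The functions $f'_\theta$ and $f_\theta$ agree on the support of $\mathcal D_\theta$, and there are at most $2^{2(n+1)^2}$ intersections of two halfspaces. So Lemma 4.1 applies in the no-case.

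The questions in the column game now have the form "is $b=\lfloor\theta(x)\rfloor$?" In the simulated run, answer questions about sampled columns using $v$, and answer "no" to all others. Every question in this run is determined by $A$, $v$ and the player's coins, however many rounds are used.

Condition on these and on $\xi$. By Lemma 4.3, for an unsampled column $x$ the value $\theta(x)$ is Gaussian with standard deviation $\tau_1\|x^\perp\|\ge Q$. So each simulated answer is wrong with probability at most $1/Q$, and the conclusion of Lemma 4.4 holds. Corollary 4.5 and the argument of Section 4.3.3 now give a contradiction as before. □

## 5 Conclusion

For any fixed number $r$ of rounds and fixed $\varepsilon\le1/4$, the sample complexity of distribution-free halfspace testing over $\{0,1\}^n$ drops from linear to constant as the number of queries passes $2^{(1\pm o(1))n/r}$.

Two questions remain open. First, our bounds match only for $r=o(\sqrt{n/\log n})$, because the tester spends about $r\log r$ new samples in every round. If one set of samples could serve all rounds, a similar threshold might hold for nearly linear $r$. We have not determined the tradeoff when the number of rounds is unrestricted.

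Second, our container procedure ranges over all halfspaces. It would be interesting to obtain the same sample and query bounds in time polynomial in the number of queries.
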